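# The Duration of Equilibration for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skeel calls a state of a Markov chain equilibrated if a long Monte Carlo average started there cannot be made more accurate by discarding initial samples. This article asks how long equilibration takes under that definition, in the worst case over observables, for a chain with finitely many states. There are two natural durations. For a reversible chain with nonnegative eigenvalues, they turn out to be two different classical mixing times. The optimal number of samples to discard, from the worst start, differs from the uniform mixing time by at most one relaxation time, and a similar result holds for every finite run length. The time of the first visit to an equilibrated state has the total variation distance as its tail probability, up to a shift on the scale of the relaxation time. Without reversibility, equilibration can be much slower than mixing. For a mixing chain and an observable with statistical inefficiency at least 1, the mean time to reach an equilibrated state is at most a constant times the mixing time to the power 3/2. This exponent is sharp.

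## 1 Overview

The initial samples of a Markov chain Monte Carlo (MCMC) run are usually discarded. Theory usually chooses their number so that the law of the chain is close to the target distribution. That choice depends on how closeness is measured, and it makes no reference to the error of the estimate. Skeel [11] starts instead from the mean square error, and calls a state equilibrated if the best number of samples to discard is zero. The open questions of [11] concern simplifying this condition and the probability that a stationary state satisfies it.

The question considered here is how long equilibration takes. It can be read in two ways. One may fix the number of discarded samples in advance and ask for its optimal value. Or one may wait until the first time $\mathbf T$ at which the chain is in an equilibrated state. Section 2 defines both durations. Section 3 shows that the second rule is, to second order, at least as accurate as the first, provided the asymptotic variance is positive.

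Section 4 treats finite reversible chains with nonnegative eigenvalues, which include lazy reversible chains and random scan Gibbs samplers. Let $\tau$ be the relaxation time, $t_\infty$ the uniform mixing time, and $d_x(t)$ the total variation distance from stationarity after $t$ steps from $x$. Let $M_N$ be the optimal number of discarded samples out of $N$, maximized over starting states and observables, and let $M_\infty$ be its long-run counterpart. Proposition 3 gives

$$|M_\infty-t_\infty|\le\tau,\qquad |M_N-\min(N,t_\infty)|\le5\tau\quad\text{for all }N.$$

Proposition 4 gives, for every start $x$ and with the maximum taken over observables $A$,

$$d_x(t+s)-5\exp(-s/2\tau)\ \le\ \max_A\Pr\nolimits_x(\mathbf T>t)\ \le\ d_x(t-s)+\exp(-s/7\tau),\qquad 0\le s\le t.$$

Thus a single statistical criterion produces both mixing times, and which one appears depends on whether the decision to stop may use the current state.

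Section 5 drops reversibility. If the statistical inefficiency is at least 1, as it is for every lazy chain, then the mean of $\mathbf T$ is $\mathcal O(t_{\rm mix}^{3/2})$, where $t_{\rm mix}$ is the total variation mixing time. A family of lazy chains attains this order.

The tradeoff between bias and variance in discarding samples was analyzed for autoregressive processes by Fishman [3]. Grassmann [4] observed in numerical examples that the best warm-up period differs from the time to reach equilibrium. The closest general results that we know are those of Rudolf [9, 10], who bounds the mean square error for reversible chains and chooses the burn-in to optimize the bound. For square-integrable observables his choice is about $\tau\log(1/\min_x\pi_x)$ from the worst start, where $\pi$ is the target distribution [9, Cor. 12]. Proposition 3 locates the minimizer of the error itself, which can be far smaller (Example 1).

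Total variation mixing is characterized by hitting times of large sets in [7, 8], and with errors of order $\tau$ by Basu, Hermon, and Peres [2]. Those results do not apply directly, because the definition gives no control on the size of the equilibrated set. Our upper bounds on $\mathbf T$ avoid estimating that size. Our lower bound adapts an argument of [2] and adds a construction of the observable.

## 2 Two Durations of Equilibration

Consider an irreducible, aperiodic (that is, mixing) chain $\mathbf x_0,\mathbf x_1,\ldots$ on a finite set of at least two states. Write its transition matrix as $P=e\pi^{\mathsf T}+Q$, where $e$ is the vector of ones and $\pi$ is the stationary distribution. Angle brackets denote expectation, and a subscript gives the starting state or distribution. Vectors are treated as functions of the state and multiplied componentwise. We use the inner product $(u,w)=\sum_x\pi_xu(x)w(x)$ and its norm $\|\cdot\|$.

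Let $A$ be a nonconstant observable with stationary mean $\mu$ and variance $\sigma^2$. Discarding $m<N$ samples out of $N$ gives the estimate and error

$$\bar{\mathbf A}_{m,N}=\frac1{N-m}\sum_{n=m}^{N-1}A(\mathbf x_n),\qquad \Psi_{m,N}(x)=\big\langle(\bar{\mathbf A}_{m,N}-\mu)^2\big\rangle_x .$$

Define

$$f=A-\mu,\qquad g=\sum_{k\ge0}P^kf,\qquad h=f\,(2g-f),\qquad v=P(g^2)-(Pg)^2\ge0 .$$

Since $f=g-Pg$, we have $h=g^2-(Pg)^2$, and hence

$$h=v+g^2-P(g^2),\qquad \alpha\stackrel{\rm def}{=}\pi^{\mathsf T}h=\pi^{\mathsf T}v=\|g\|^2-\|Pg\|^2. \tag{1}$$

The number $\alpha$ is the asymptotic variance, and $\Phi=\alpha/\sigma^2$ is the *statistical inefficiency*.

In this notation, [11, Prop. 3] states that for fixed $m$,

$$\Psi_{m,N}(x)=\frac\alpha N+\frac{\beta_m(x)}{N^2}+\mathcal O(N^{-3}),\qquad \beta_m=m\alpha+\beta+P^mc,$$

where $\beta$ is a constant and $c=(I-Q)^{-1}h$. Because $c-Pc=h-\alpha$,

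$$\beta_{m+1}=\alpha+P\beta_m,\qquad \beta_{m+1}-\beta_m=2\alpha-P^mh. \tag{2}$$

By [11, Prop. 4], a state $x$ is *equilibrated* if and only if $\beta_0(x)\le\beta_m(x)$ for all $m\ge1$. Let $\mathcal E$ be the set of such states. Except in Example 4, we assume $\alpha>0$, so that $\beta_m(x)\to\infty$ as $m\to\infty$.

**Definition 1** *The* optimal burn-in *$m_N(x,A)$ is the least $m$ minimizing $\Psi_{m,N}(x)$, and $m_\infty(x,A)$ is the least $m$ minimizing $\beta_m(x)$. For $N\le\infty$, let $M_N=\sup_{x,A}m_N(x,A)$.*

**Definition 2** *The* equilibration time *is $\mathbf T=\min\{n\ge0:\mathbf x_n\in\mathcal E\}$.*

These will be compared with the distances

$$d_x(t)=\frac12\sum_y\big|(P^t)_{xy}-\pi_y\big|,\qquad \Delta(t)=\max_{x,y}|r_t(x,y)|,\quad\text{where } r_t(x,y)=\frac{(P^t)_{xy}}{\pi_y}-1 .$$

The corresponding mixing times are

$$t_{\rm mix}(\varepsilon)=\min\{t:\max_xd_x(t)\le\varepsilon\},\qquad t_\infty=\min\{t:\Delta(t)\le1\}.$$

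We abbreviate $t_{\rm mix}=t_{\rm mix}(1/8)$.

## 3 Mixing Finite-State Markov Processes

Put $\underline\beta=\min_m\beta_m$ and $W=\beta_0-\underline\beta$. Then $W\ge0$, and $W$ vanishes exactly on $\mathcal E$. Outside $\mathcal E$ the minimum is attained at some $m\ge1$, so Eq. (2) gives $\underline\beta\ge\alpha+P\underline\beta$ there. Equivalently,

$$W-PW\le h-2\alpha\quad\text{outside }\mathcal E. \tag{3}$$

If $\mathcal E$ were empty, averaging (3) over $\pi$ would give $0\le-\alpha$. So $\mathcal E$ is nonempty and $\mathbf T$ has finite mean.

The first result justifies starting production at time $\mathbf T$. It is an instance of policy improvement for optimal stopping [5].

**Proposition 1** *Let $\mathbf T_N=\min(\mathbf T,\lfloor N/2\rfloor)$. Then*

$$\lim_{N\to\infty}N^2\Big(\big\langle(\bar{\mathbf A}_{\mathbf T_N,N}-\mu)^2\big\rangle_x-\frac\alpha N\Big)=\big\langle\alpha\mathbf T+\beta_0(\mathbf x_{\mathbf T})\big\rangle_x\le\min_m\beta_m(x).$$

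*Proof.* Given $\mathbf T_N=m$ and $\mathbf x_m=y$, the error is $\Psi_{0,N-m}(y)$. Uniformly for $m\le N/2$,

$$N^2\Big(\Psi_{0,N-m}(y)-\frac\alpha N\Big)=\frac{\alpha mN}{N-m}+\frac{\beta_0(y)N^2}{(N-m)^2}+\mathcal O(1/N).$$

The limit follows by dominated convergence. The process $n\alpha+\underline\beta(\mathbf x_n)$, stopped at $\mathbf T$, is a supermartingale, and $\underline\beta=\beta_0$ on $\mathcal E$. This gives the inequality. □

Both upper bounds on $\mathbf T$ come from the next result, whose proof is in the spirit of the maximal ergodic theorem. Let $(\mathbf x_n)_{n\in\mathbb Z}$ be the stationary chain. Let $\mathbf a_n\ge0$ be the time elapsed at step $n$ since the last visit to $\mathcal E$. By stationarity, $\Pr(\mathbf a_0>k)=\Pr_\pi(\mathbf T>k)$.

**Proposition 2** *Let $\mathbf I_n\in[0,1]$ be a fixed function of $(\mathbf x_n,\mathbf x_{n-1},\ldots)$. Suppose that $\mathbf I_n=0$ when $\mathbf x_n\in\mathcal E$ and that $\mathbf I_n\ge\mathbf I_{n-1}$ otherwise. Then*

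$$\big(2\langle\mathbf I_0\rangle-1\big)\,\alpha\le\big\langle(\mathbf I_1-\mathbf I_0)^+\,g(\mathbf x_1)^2\big\rangle .$$

*Proof.* For any function $u$, the Markov property and stationarity give

$$\big\langle\mathbf I_0\,(u-Pu)(\mathbf x_0)\big\rangle=\big\langle(\mathbf I_1-\mathbf I_0)\,u(\mathbf x_1)\big\rangle .$$

For $u=W$ the right side is nonnegative, since $\mathbf I$ can decrease only where $W=0$. Hence Eq. (3) gives $2\alpha\langle\mathbf I_0\rangle\le\langle\mathbf I_0h(\mathbf x_0)\rangle$. Now use Eq. (1) and take $u=g^2$:

$$\langle\mathbf I_0h(\mathbf x_0)\rangle=\langle\mathbf I_0v(\mathbf x_0)\rangle+\big\langle(\mathbf I_1-\mathbf I_0)g(\mathbf x_1)^2\big\rangle\le\alpha+\big\langle(\mathbf I_1-\mathbf I_0)^+g(\mathbf x_1)^2\big\rangle .\qquad\square$$

## 4 Reversible Finite-State Markov Processes

Throughout this section $P$ is reversible and has nonnegative eigenvalues. Let $\phi_i$ be an orthonormal basis of eigenvectors for the functions of mean zero, with eigenvalues $\lambda_i$. Put

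$$\lambda=\max_i\lambda_i,\qquad\tau=\frac1{1-\lambda},\qquad\ell=\lfloor\tau\rfloor .$$

Since $\lambda\le\ell/(\ell+1)$,

$$\lambda^\ell\le\tfrac12,\qquad z^k(1-z)\le\lambda^k(1-\lambda)\quad\text{for }0\le z\le\lambda,\ k\ge\ell. \tag{4}$$

We have $r_m(x,y)=\sum_i\lambda_i^m\phi_i(x)\phi_i(y)$. So the Cauchy–Schwarz inequality gives $\Delta(m)=\max_xr_m(x,x)$, and it follows that $\Delta(m+1)\le\lambda\Delta(m)$. From Eq. (1),

$$\alpha=\sum_i\frac{1+\lambda_i}{1-\lambda_i}(f,\phi_i)^2,\qquad \sigma^2\le\alpha\le2\tau\sigma^2,\qquad\|g\|^2\le\frac\alpha{1-\lambda^2}\le\tau\alpha. \tag{5}$$

We begin with the burn-in that is fixed in advance.

**Proposition 3** *(a) $|M_\infty-t_\infty|\le\tau$.*

*(b) For every $N\ge1$, $\ \min(N,t_\infty)-3\tau\le M_N\le t_\infty+5\tau$.*

*The lower bounds hold even if the observable is required to be the indicator of the starting state.*

*Proof of (a).* Let $m=t_\infty+k$ with $k\ge\ell$. By Eq. (4), $|r_m|\le1/2$ and

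$$|r_m-r_{m+1}|(x,y)\le\lambda^k(1-\lambda)\sum_i\lambda_i^{t_\infty}|\phi_i(x)\phi_i(y)|\le\frac1{2\tau}.$$

Hence Eqs. (1) and (5) give

$$P^mh(x)-\alpha=\big(r_m(x,\cdot),v\big)+\big(r_m(x,\cdot)-r_{m+1}(x,\cdot),g^2\big)\le\frac\alpha2+\frac\alpha2 .$$

By Eq. (2), $\beta_m(x)$ is nondecreasing from $m=t_\infty+\ell$ on. So $M_\infty\le t_\infty+\ell$.

For the other direction, let $A$ be the indicator $1_x$ of the starting state and put $p=\pi_x$. Then

$$u\stackrel{\rm def}{=}2g-f=p\sum_i\frac{1+\lambda_i}{1-\lambda_i}\phi_i(x)\phi_i,\qquad h=u(x)1_x-pu,\qquad\alpha=p\,u(x).$$

Since $P^mu(x)\le u(x)$,

$$P^mh(x)=\alpha\,(1+r_m(x,x))-p\,P^mu(x)\ge\alpha\,r_m(x,x).$$

At $m=m_\infty(x,A)$ the left side is at most $2\alpha$, so $r_m(x,x)\le2$. As $x$ is arbitrary, $\Delta(M_\infty)\le2$. Therefore $\Delta(M_\infty+\ell)\le1$. □

*Proof of (b), lower bound.* Keep $A=1_x$ and write $r_k=r_k(x,x)$. For $j\le k$,

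$$\langle f(\mathbf x_j)f(\mathbf x_k)\rangle_x=p^2\big((1+r_j)r_{k-j}-r_k\big),\qquad 0\le r_k\le r_{k-j}.$$

Put $n=N-m$ and $G_m=n^2\Psi_{m,N}(x)/p^2$. Grouping the pairs of indices by the smaller one gives $G_m=\sum_{j=m}^{N-1}b_j$, where

$$r_jU_j\le b_j\le(1+r_j)U_j,\qquad U_j=r_0+2\sum_{i=1}^{N-1-j}r_i .$$

The $U_j$ are positive and nonincreasing, and $r_j\le\lambda^{j-m}r_m$ for $j\ge m$. So $G_m\le U_m(n+\tau r_m)$.

Let $m=m_N(x,A)$ and suppose $n\ge3\tau$. Optimality gives $G_m/n^2\le(G_m-b_m)/(n-1)^2$, whence $b_m\le2G_m/n$. Dividing by $U_m$ gives $r_m\le2+2\tau r_m/n$, so $r_m\le6$.

As $x$ is arbitrary, either $M_N>N-3\tau$ or $\Delta(M_N)\le6$. In the second case $t_\infty\le M_N+3\ell$.

*Upper bound.* Let $A$ be arbitrary, and put

$$w_n(y)=\Big\langle\Big(\sum_{k<n}f(\mathbf x_k)\Big)^2\Big\rangle_y,\qquad g_j=(I-P^j)g,\qquad v_j=P(g_j^2)-(Pg_j)^2\ge0.$$

The sum defining $w_n$ equals $g_n(\mathbf x_0)$ plus the martingale increments $g_{n-k}(\mathbf x_k)-Pg_{n-k}(\mathbf x_{k-1})$ for $1\le k<n$. Hence

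$$w_n=g_n^2+\sum_{k=1}^{n-1}P^{k-1}v_{n-k}.$$

Every term is nonnegative. The spectral expansion gives $\|g_n\|^2\le\tau\alpha$ and $\pi^{\mathsf T}v_j\le\alpha$. Put $V_n=\pi^{\mathsf T}w_n$. Since $n^2\Psi_{m,N}=P^mw_n$ for $n=N-m$,

$$|n^2\Psi_{m,N}(x)-V_n|\le\Delta(m)\min(V_n,\,2\tau\alpha). \tag{6}$$

Next, $V_n=\sum_i(f,\phi_i)^2\,e^{\mathsf T}C(\lambda_i)e$, where $C(z)$ is the positive definite $n$ by $n$ matrix with entries $z^{|j-k|}$. Its row sums are at most $(1+z)/(1-z)$. For $n\ge2$ it maps $(1,1-z,\ldots,1-z,1)^{\mathsf T}$ to $(1+z)e$. So $e^{\mathsf T}C^{-1}e=(n(1-z)+2z)/(1+z)$, which also holds for $n=1$. Using $(e^{\mathsf T}Ce)(e^{\mathsf T}C^{-1}e)\ge n^2$, we get

$$\frac{n^2\alpha}{n+2\tau}\le V_n\le n\alpha. \tag{7}$$

Suppose $t_\infty+5\tau<m<N$. Then $\Delta(m)\le\exp(-5)<1/24$, and Eqs. (6) and (7) give

$$\Psi_{m,N}(x)\ge\frac\alpha{n+3\tau}.$$

Here the first entry of the minimum in (6) is used if $n<\tau$. Otherwise the second is used, together with $(n+2\tau)(n+3\tau)\le12n^2$. On the other hand, with $n_0=N-t_\infty>n+5\tau$,

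$$\Psi_{t_\infty,N}(x)\le\frac{\alpha(n_0+2\tau)}{n_0^2}<\frac\alpha{n_0-2\tau}<\frac\alpha{n+3\tau}.$$

So $m$ is not optimal. □

We turn to the equilibration time.

**Proposition 4** *Let $x$ be a state and let $t,s\ge0$ be integers.*

*(a) For every observable, $\Pr_x(\mathbf T>t+s)\le d_x(t)+\exp(-s/7\tau)$.*

*(b) For some observable, which is the indicator of a set and may depend on $x$, $t$, and $s$, $\ \Pr_x(\mathbf T>t)\ge d_x(t+s)-5\exp(-s/2\tau)$.*

*Proof of (a).* By the Markov property at time $t$, it suffices to show that $\Pr_\pi(\mathbf T>s)\le\exp(-s/7\tau)$. We may assume that some state lies outside $\mathcal E$.

Apply Proposition 2 with $z=(1+\lambda^2)/2$ and $\mathbf I_n=1-z^{\mathbf a_n}$. The increments of $\mathbf I$ are at most $1-z$, and $(1-z)\|g\|^2\le\alpha/2$ by Eq. (5). Hence

$$(1-z)\sum_{k\ge0}z^k\Pr\nolimits_\pi(\mathbf T>k)=\langle\mathbf I_0\rangle\le\frac34. \tag{8}$$

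We turn this into a tail bound by a standard quasi-stationary estimate; compare [1]. Let $K$ be the restriction of $P$ to the states outside $\mathcal E$, and let $\chi$ be the indicator of those states. Then $K$ is self-adjoint and positive semidefinite, and $\Pr_\pi(\mathbf T>k)=(\chi,K^k\chi)$.

Write the largest eigenvalue of $K$ as $1-\kappa/\tau$. Let $\phi$ be a corresponding unit eigenvector, extended by zero. Then

$$1-\frac\kappa\tau=(\phi,P\phi)\le1-\frac{1-(\pi^{\mathsf T}\phi)^2}\tau ,$$

so $(\chi,\phi)^2\ge1-\kappa$. It follows that

$$(1-\kappa)(1-\kappa/\tau)^k\le\Pr\nolimits_\pi(\mathbf T>k)\le(1-\kappa/\tau)^k .$$

If $\kappa\le1$, substitute the lower bound in (8). Since $1-z\ge z/\tau$,

$$\frac34\ge\frac{(1-\kappa)(1-z)}{1-z+z\kappa/\tau}\ge\frac{1-\kappa}{1+\kappa}.$$

Thus $\kappa\ge1/7$ in all cases, and the upper bound completes the proof. □

*Proof of (b).* Assume $5\exp(-s/2\tau)<1$, since otherwise there is nothing to prove. Put $k=s-\ell$ and $\delta=\exp(-k/2\tau)$. Then

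$$k\ge\ell,\qquad\lambda^k\le\delta^2,\qquad3\delta\le5\exp(-s/2\tau)<1 .$$

Choose a set $F$ for which $\varphi=1_F-\pi(F)$ satisfies $P^{t+s}\varphi(x)=d_x(t+s)$. We construct an observable such that

$$P^j\varphi(y)\le3\delta\quad\text{for all }y\in\mathcal E\text{ and }j\ge s. \tag{9}$$

This suffices, because the strong Markov property at $\mathbf T$ then gives $d_x(t+s)\le\Pr_x(\mathbf T>t)+3\delta$. This reduction, and the use of a maximal function in the first step below, follow [2].

*Step 1: the set where $\varphi$ has not relaxed.* Let $\varphi^*=\sum_{j\ge k}|P^j(I-P)\varphi|$. Then $|P^j\varphi|\le\varphi^*$ for all $j\ge k$. Also $\|\varphi^*\|\le\lambda^k\|\varphi\|\le\delta^2/2$ by Eq. (4). So the set $B_0=\{\varphi^*>3\delta/2\}$ has $\pi(B_0)\le\delta^2/9$. If $B_0$ is empty, (9) holds for every observable, so assume that it is not.

*Step 2: the observable.* We enlarge $B_0$ so that $g$ cannot be very negative. The operator $H=\sum_{j\ge k}Q^j$ is self-adjoint and positive semidefinite, with norm at most $L=\tau\delta^2$. Among all sets $B\supseteq B_0$, choose one that minimizes

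$$J(B)=(1_B,H1_B)+L\,\pi(B).$$

Take $A=1_B$ and $p=\pi(B)$. From $Lp\le J(B)\le J(B_0)\le2L\pi(B_0)$ we get $p\le2\delta^2/9$. For $y\notin B$,

$$0\le J(B\cup\{y\})-J(B)\le2\pi_y\big(H1_B(y)+L\big).$$

Now $g=\sum_{j<k}(P^j1_B-p)+H1_B$. Using $k=2\tau\log(1/\delta)$, $\delta\log(1/\delta)\le3/8$, and $\delta<1/3$, we obtain

$$g\ge-kp-L\ge-\frac{\tau\delta}6-\frac{\tau\delta}3=-\frac{\tau\delta}2\quad\text{outside }B. \tag{10}$$

*Step 3: verification of (9).* Suppose $P^j\varphi(y)>3\delta$ for some $j\ge s$. Then $y\in B$. Start the chain at $y$, and let $\mathbf S$ be its exit time from $B$.

For $0\le n\le\ell$, the process $P^{j-n}\varphi(\mathbf x_n)$ is a martingale. It is at most 1, and it is at most $3\delta/2$ when $\mathbf x_n\notin B$. Stopping it at $\min(\mathbf S,\ell)$ shows that $\Pr_y(\mathbf S>\ell)\ge3\delta/2$. Since $3\delta<1$,

$$2\langle\mathbf S\rangle_y-1\ge1+3\delta\ell\ge3\delta\tau .$$

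On $B$ we have $g-Pg=f=1-p$, so $g(y)=(1-p)\langle\mathbf S\rangle_y+\langle g(\mathbf x_{\mathbf S})\rangle_y$. With Eq. (10), this gives

$$2g(y)-f(y)\ge3(1-p)\tau\delta-\tau\delta\ge\tau\delta .$$

Therefore, by Eq. (5),

$$h(y)\ge(1-p)\tau\delta>4\tau p(1-p)\ge2\alpha .$$

By Eq. (2), $\beta_1(y)<\beta_0(y)$, and so $y\notin\mathcal E$. □

To compare the two durations, let $t_{\rm eq}(\varepsilon)$ be the least $t$ such that $\Pr_x(\mathbf T>t)\le\varepsilon$ for all $x$ and $A$.

**Corollary 1** *For $0<\eta<\varepsilon<1$,*

$$t_{\rm mix}(\varepsilon+\eta)-\Big\lceil2\tau\log\frac5\eta\Big\rceil\le t_{\rm eq}(\varepsilon)\le t_{\rm mix}(\varepsilon-\eta)+\Big\lceil7\tau\log\frac1\eta\Big\rceil .$$

*Moreover, $t_{\rm eq}(\varepsilon)\le\frac12M_\infty+3\tau+8\tau\log(2/\varepsilon)$.*

*Proof.* The first statement is immediate from Proposition 4. For the second, note that $4d_x(t)^2\le\|r_t(x,\cdot)\|^2=r_{2t}(x,x)$. Hence $t_{\rm mix}(\varepsilon/2)\le\lceil t_\infty/2\rceil+\lceil\tau\log(1/\varepsilon)\rceil$. Take $\eta=\varepsilon/2$ and use Proposition 3(a). □

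So, up to terms of order $\tau$, waiting for an equilibrated state takes at most half as long in the worst case as the best fixed burn-in. The next two examples show that the ratio of the two durations can be asymptotic to 2, or unbounded.

**Example 1** *Let the chain on $\{0,1\}^k$ resample one randomly chosen coordinate at each step. Then $\tau=k$ and $\Delta(m)=\sum_{j\ge1}\binom kj(1-j/k)^m$, which gives $t_\infty=k\log k+\mathcal O(k)$. For fixed $\varepsilon$, it is known that $t_{\rm mix}(\varepsilon)=\frac12k\log k+\mathcal O(k)$ [6, Chap. 18]. Hence*

$$M_\infty=k\log k+\mathcal O(k),\qquad t_{\rm eq}(\varepsilon)=\tfrac12k\log k+\mathcal O(k).$$

*The burn-in of [9, Cor. 12(i)] is asymptotic to $k^2\log2$.*

**Example 2** *Let $P=\lambda I+(1-\lambda)e\pi^{\mathsf T}$ on two states, with $\pi^{\mathsf T}=[\,p\ \ 1-p\,]$ and $p\le1/2$. For every observable,*

$$\frac{h(1)}\alpha=\frac{1-p}p,\qquad\frac{h(2)}\alpha=\frac p{1-p},\qquad P^mh-\alpha=\lambda^m(h-\alpha).$$

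*So state 2 is equilibrated. Also $\Delta(m)=\lambda^m(1-p)/p$. If $\lambda=1/2$ and $p\to0$, then $M_\infty\to\infty$ while $\langle\mathbf T\rangle_x\le4$.*

*If instead $p=1/3$, both states are equilibrated, so $M_\infty=0$ and $\mathbf T=0$. Yet $t_\infty\sim\tau\log2$ as $\lambda\to1$, and $d_1(t)=\frac23\lambda^t$. Errors of order $\tau$ in Propositions 3 and 4 are therefore unavoidable.*

## 5 Nonreversible Finite-State Markov Processes

Now let $P$ be any mixing chain, and define

$$\tau=\sum_{k\ge0}\|Q^k\| .$$

This agrees with the definition in Section 4 for the chains considered there.

For $t=t_{\rm mix}$, the matrix $Q^t=P^t-e\pi^{\mathsf T}$ has norm at most $1/4$ on $\ell^\infty$ and at most 2 on $\ell^1(\pi)$. So $\|Q^t\|\le2^{-1/2}$ by Schur's test. As $\|Q\|\le1$, it follows that $\tau\le4t_{\rm mix}$.

We assume that $\Phi\ge1$. This holds for every observable if the chain is lazy, meaning that $P_{xx}\ge1/2$ for all $x$. To see this, write $P=(I+P')/2$ with $P'$ stochastic and preserving $\pi$. The parallelogram law gives

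$$\|Pg\|^2+\sigma^2=\tfrac12\big(\|g\|^2+\|P'g\|^2\big)\le\|g\|^2,$$

which says that $\sigma^2\le\alpha$.

**Proposition 5** *If $\Phi\ge1$, then for every state $x$,*

$$\langle\mathbf T\rangle_x\le8t_{\rm mix}+800\,\tau^{3/2}\le6408\,t_{\rm mix}^{3/2}.$$

*Proof.* Scale $A$ so that $\alpha=1$. Then $\|g\|\le\tau\sigma\le\tau$, and for the stationary chain

$$\big\langle(g(\mathbf x_1)-g(\mathbf x_0))^2\big\rangle=\alpha+\sigma^2\le2 .$$

Put

$$q=\tau^{3/2},\qquad b=\sqrt{24q},\qquad R=\lceil2q\rceil,\qquad R'=\lceil96q\rceil,\qquad\Gamma=\{|g|\le b\}.$$

We first show that $R$ consecutive stationary states all avoid $\Gamma$ with probability at most $1/8$. If they do avoid it, then either some step changes $g$ by more than $2b$, or they all avoid one of the sets $\{g\ge-b\}$ and $\{g\le b\}$. The first event has probability at most $R/(2b^2)$.

Let $p$ be the stationary probability of either of the two sets. Since $g$ has mean zero, Cantelli's inequality gives $(1-p)/p\le\tau^2/b^2$. The number of visits to the set has mean $Rp$ and variance at most $2R\tau p(1-p)$. By Chebyshev's inequality, the set is avoided with probability at most $2q^2/(Rb^2)$. Since $2q\le R\le3q$, the total probability is at most

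$$\frac1{b^2}\Big(\frac R2+\frac{4q^2}R\Big)\le\frac{3q}{b^2}=\frac18 .$$

Next, let $\mathbf I_n=1$ if $\mathbf x_j\in\Gamma$ for some $j$ with $n-\mathbf a_n+R'\le j\le n$, and let $\mathbf I_n=0$ otherwise. This process satisfies the hypotheses of Proposition 2. It jumps upward only in $\Gamma$. Its upward jumps are at least $R'$ steps apart, so by stationarity such a jump occurs at time 1 with probability at most $1/R'$. Hence

$$2\langle\mathbf I_0\rangle-1\le\frac{b^2}{R'}\le\frac14 .$$

If $\mathbf a_0\ge R+R'$ and one of $\mathbf x_{1-R},\ldots,\mathbf x_0$ lies in $\Gamma$, then $\mathbf I_0=1$. Therefore

$$\Pr\nolimits_\pi(\mathbf T\ge R+R')\le\langle\mathbf I_0\rangle+\frac18\le\frac34 .$$

From any state, then, the chain visits $\mathcal E$ within $t_{\rm mix}+R+R'$ steps with probability at least $1/4-1/8$. Iterating, and using $R+R'\le100q$, gives the first inequality. The second follows from $\tau\le4t_{\rm mix}$. □

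The exponent cannot be lowered, even for lazy chains.

**Example 3** *Let $k\ge100$, $n=k^2$, and $\varepsilon=2/k^3$. Place the states $0,1,\ldots,2n+1$ on a cycle. The chain advances one position with probability $\varepsilon$ from state 0 and with probability $1/2$ from any other state; otherwise it stays put. Then $\pi_i=2\varepsilon\pi_0$ for $i\ge1$, and $1/\pi_0-1=8/k+4/k^3\le0.081$.*

*The mean time to reach 0 is at most $4n+2$. Since $(P^j)_{0i}\le\pi_i/\pi_0$, a chain started at 0 is away from 0 at any given time with probability at most $0.081$. For $t=100k^2$, Markov's inequality now gives $\Pr_x(\mathbf x_t\ne0)\le0.041+0.081<1/8$ for all $x$. Since also $1-\pi_0<1/8$, we get $t_{\rm mix}\le100k^2$.*

*Take $A=u-Pu$, where*

$$u(0)=0,\qquad u(i)=k+\min(i-1,\,2n+1-i)\quad\text{for }i\ge1 .$$

*Then $g=u-\pi^{\mathsf T}u$ and $\pi^{\mathsf T}u\ge2\varepsilon\pi_0n^2=4k\pi_0$. We have $v(0)\le\varepsilon k^2$, $v(2n+1)=k^2/4$, and $v=1/4$ elsewhere. So $\alpha\le\frac52\pi_0\varepsilon k^2$. Since $f(0)=-\varepsilon k$,*

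$$h(0)=\varepsilon k\,(2\pi^{\mathsf T}u-\varepsilon k)\ge\varepsilon k^2(8\pi_0-\varepsilon)>2\alpha .$$

*Thus state 0 is not equilibrated, and*

$$\langle\mathbf T\rangle_0\ge\frac1\varepsilon=\frac{k^3}2\ge\frac{t_{\rm mix}^{3/2}}{2000}.$$

*By Proposition 5, $t_{\rm mix}\to\infty$ as $k\to\infty$.*

The assumption on $\Phi$ cannot simply be dropped.

**Example 4** *Let $\mathbf y_n$ be independent, equal to 0 with probability $\varepsilon$ and to $\pm1$ with probability $(1-\varepsilon)/2$ each. The chain $\mathbf x_n=(\mathbf y_n,\mathbf y_{n+1})$ has $t_{\rm mix}\le2$. For $A(y,y')=y-y'$ the sums telescope, so $\alpha=0$ and $\beta_m(x)=\langle\mathbf y_m^2\rangle_x+1-\varepsilon$. If $y\ne0$, then $\beta_2<\beta_0$ at $(y,y')$. Hence $\langle\mathbf T\rangle_\pi\ge(1-\varepsilon)/\varepsilon$, which is arbitrarily large.*

## 6 Discussion

The definition of an equilibrated state mentions only the error of one average. For reversible chains with nonnegative eigenvalues, it nevertheless determines both the total variation and the uniform mixing times, up to terms of order $\tau$. Conversely, for such chains, any estimate of these mixing times now yields an estimate of the worst-case duration of equilibration.

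Propositions 4 and 5 also hold for the best adaptive burn-in, which is the stopping time $\mathbf S$ minimizing $\langle\alpha\mathbf S+\beta_0(\mathbf x_{\mathbf S})\rangle_x$. Let $W^*(x)$ be $\beta_0(x)$ minus this minimum. By the standard theory of optimal stopping, $W^*=\max(0,\,h-2\alpha+PW^*)$, and it is optimal to stop on entering $\{W^*=0\}$. The upper bounds carry over because they used only $W\ge0$ and Eq. (3). The lower bound carries over because $W^*\ge W$, so that $\{W^*=0\}\subseteq\mathcal E$.

These results have two practical limitations. The extremal observables may be probabilities of rare events, and a particular observable may need much less burn-in. Also, membership in $\mathcal E$ depends on $g$, which a user does not know. The second limitation suggests the following:

**Open question 1** *For reversible chains, how much of the gap between $t_\infty$ and $t_{\rm mix}$ can be recovered by a rule that sees only the output of the run?*

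Our determination of the fixed burn-in relies on the spectral expansion, which leaves another problem:

**Open question 2** *What governs $M_\infty$ for lazy nonreversible chains?*
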